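# Attacking and Defending Elections with Few Districts or Few Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Elkind et al. in which an attacker alters the ballots in some districts of a plurality election and a defender then recounts some of them. Gowda, Misra and Patel proved parameterized hardness for the budgets of the players. They left open the complexity of manipulation for the number $k$ of districts, and of recounting, with unary input, for the number of candidates. We resolve both questions. When the winner is determined by the total number of votes, manipulation is W[1]-hard parameterized by $k$, and NP-hard with logarithmically many districts, even for unary input. For binary input of length $N$, it can be solved in time $f(k)N^{2^{O(k)}}$, and the Exponential Time Hypothesis excludes time $f(k)N^{2^{o(k)}}$. When the winner is determined by the total weight of the districts won, manipulation is fixed-parameter tractable in $k$. Under both rules, recounting with unary input is W[1]-hard for the number of candidates and the defender's budget combined.

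## 1 Introduction

A recount is the standard remedy for tampered ballots, but it is expensive and can usually be held in only some districts. Elkind et al. [5] model this situation as a game with two moves. An attacker changes votes in at most $B_\mathcal{A}$ districts, hoping to elect a candidate $p$. A defender then restores at most $B_\mathcal{D}$ of these districts, aiming for a winner with as much true support as possible.

Votes are aggregated either by *Plurality over Voters* (PV), which counts all votes together, or by *Plurality over Districts* (PD), which counts the weight of the districts that each candidate wins. The attacker's problems are called PV-Man and PD-Man, and the defender's problems are called PV-Rec and PD-Rec. We write $m$, $n$ and $k$ for the numbers of candidates, voters and districts, and $N$ for the length of the input.

**Known Results.** All four problems are NP-hard, and recounting can be solved in time $O(n^{m+2})$ by dynamic programming [5]. Gowda, Misra and Patel [7] showed that PV-Rec is W[2]-hard and PD-Rec is W[1]-hard parameterized by $B_\mathcal{D}$, and that both are FPT in $k$. They also showed that PV-Man and PD-Man are W[1]-hard parameterized by $B_\mathcal{A}$ and FPT in $n$. They asked whether the dynamic program can be replaced by an FPT algorithm for unary input, and whether manipulation is FPT in $k$. We know of no later progress on either question.

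**Our Contributions.** We first show that the dynamic program is essentially optimal. ETH denotes the Exponential Time Hypothesis.

**Theorem 1.** *With unary input, PV-Rec and PD-Rec (with weighted districts) are W[1]-hard parameterized by $m+B_\mathcal{D}$. Under ETH, neither can be solved in time $f(m+B_\mathcal{D})N^{o(m)}$ for any function $f$.*

For manipulation, the number of districts separates the two rules.

**Theorem 2.** *PV-Man is W[1]-hard parameterized by $k$, even if the input is unary and the attacker may change every vote. PD-Man can be solved in time $2^{O(k\log k)}N^{O(1)}$, even if the input is binary.*

Since $B_\mathcal{A}\le k\le n$, this extends the hardness result of [7] for PV-Man to a larger parameter, and their tractability result for PD-Man to a smaller one. Their hardness result holds for $B_\mathcal{D}=0$. Ours needs an active defender, because PV-Man with $B_\mathcal{D}=0$ is FPT in $k$ (Proposition 7).

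Our most involved result shows that, under ETH, the exponent in the running time for PV-Man must itself be exponential in $k$.

**Theorem 3.**

1. *With binary input, PV-Man can be solved in time $g(B_\mathcal{A})N^{O(2^{B_\mathcal{A}})}$ for a computable function $g$. Under ETH, it cannot be solved in time $f(k)N^{2^{o(k)}}$ for any function $f$.*
2. *With unary input, PV-Man can be solved in time $N^{O(2^{B_\mathcal{A}})}$. It is NP-hard even if $k=O(\log N)$, and under ETH it cannot be solved in time $N^{2^{o(k)}}$.*

The hardness comes from votes given to candidates other than $p$. The defender will avoid a recount that elects someone she likes less than $p$, so the attacker can use such candidates as deterrents. We force him to prepare different deterrents for exponentially many recounts.

**Related Work.** Elkind et al. [5] already observed that the attacker is weaker if he may only move votes to $p$. Our reductions for PV-Man build on this phenomenon. Yin et al. [14] and Dey et al. [3] study a model in which the defender moves first, and Eiben et al. [4] prove matching upper and lower bounds for a gerrymandering problem.

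The auxiliary lemmas in Section 2 adapt known techniques. Sidon and non-averaging labels have been used for packing, subset sum and flow problems [1, 6, 9], and splitting a formula into groups is the idea behind the $k$-SUM lower bound of [12]. Our algorithm for PV-Man with binary input relies on the recent FPT algorithms for 4-block integer programming [10, 11].

## 2 Preliminaries

We use the model of [5]. District $i$ has $n_i$ voters, of whom $v_{ic}$ vote for candidate $c$, and it has a positive integer weight. Under PV, the *score* of a candidate is its total number of votes. Under PD, it is the total weight of the districts in which the candidate is the plurality winner. The highest score wins. All ties are broken by a given linear order $\succ$. The input is *unary* if vote counts and weights are written in unary.

The *social welfare* $SW(c)$ is the score of $c$ in the true profile $v$. The defender ranks the candidates by social welfare, breaking ties by $\succ$.

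An *attack* consists of a set $M$ of at most $B_\mathcal{A}$ districts and a profile $\bar v$ obtained from $v$ by changing at most $\gamma_i$ votes in each $i\in M$. The bounds $\gamma_i$ are part of the input. The defender restores at most $B_\mathcal{D}$ districts of $M$, so as to obtain a winner that she ranks as highly as possible. For $\mathcal V\in\{\mathrm{PV},\mathrm{PD}\}$, the problems are as follows.

- **$\mathcal V$-Man:** Is there an attack for which the defender's best response elects $p$?
- **$\mathcal V$-Rec:** Given $v$, $\bar v$ and a candidate $w$, can $w$ be elected by restoring at most $B_\mathcal{D}$ districts?

We describe a recount by the districts that *remain manipulated*. A *scenario* is a set $S\subseteq M$ with $|M\setminus S|\le B_\mathcal{D}$. An attack succeeds exactly when $p$ wins some scenario and no scenario is won by a candidate whom the defender ranks above $p$.

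We refer to [2] for parameterized complexity, and use the following facts.

- **Multi-Colored Clique** is W[1]-hard parameterized by the number of color classes [2].
- **Consequences of ETH.** By sparsification [8] and the standard reductions, ETH gives a $\delta>0$ such that neither of the following can be solved in time $O(2^{\delta\nu})$: 3-SAT with $\nu$ variables, each occurring at most three times, and Subset Sum with $\nu$ positive numbers of $O(\nu)$ bits.
- **4-block integer programs** [10, Theorem 1.1; 11, Theorem 2]. Consider linear equations with coefficients in $\{0,\pm1\}$ over integer variables with given bounds. Suppose that at most $q$ variables are *global*, and the others are split into blocks of size at most $q$. Suppose also that, apart from at most $q$ *linking* equations, the system consists of at most $q$ equations per block, each involving only that block and the global variables. Then feasibility is FPT in $q$.

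Our reductions start from two auxiliary problems. In **List Circulation**, we are given a simple digraph with a nonempty list of nonnegative integers on each arc. We must choose one value from each list so that inflow equals outflow at every node.

**Lemma 4.** *With unary input, List Circulation is W[1]-hard parameterized by the number $q$ of nodes. Under ETH, it cannot be solved in time $f(q)N^{o(q)}$.*

*Proof.* Both constructions have a hub $o$, at which conservation follows from conservation at the other nodes.

Take a Multi-Colored Clique instance with vertex set $[\nu]$ and classes $V_1,\dots,V_t$. We may assume that $t\ge2$ and that every two classes are joined by an edge. Let $\varphi(u)=u+(t\nu+1)u^2$. A sum of at most $t$ such labels determines both the sum of the vertices and the sum of their squares. Create a node for every class and every pair of classes, with these arcs and lists:

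- $o\to i$, with the values $(t-1)\varphi(u)$ for $u\in V_i$;
- $i\to\{i,j\}$, with the values $\varphi(u)$ for $u\in V_i$;
- $\{i,j\}\to o$, with the values $\varphi(u)+\varphi(u')$ for edges $uu'$ between $V_i$ and $V_j$.

If $u$ is chosen on the arc into $i$ and $u_j$ on the arc to $\{i,j\}$, conservation at $i$ gives $\sum_j(u_j-u)^2=0$. An unordered pair is determined by its sum and its sum of squares, so conservation at $\{i,j\}$ says that the two chosen vertices are adjacent. Hence circulations correspond to multi-colored cliques.

For the second claim, fix $t$ and take a 3-SAT formula as above. Split the variables evenly into $t$ groups, and do the same for the clauses. Greedily color the literal occurrences with $O(\nu/t)$ colors, so that occurrences sharing a variable group or a clause group get different colors. Encode an assignment of truth values to distinctly colored occurrences as the sum of $2^{\text{color}}$ over the true ones. Create a node for every group, with these arcs and lists:

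- from $o$ to each variable group, with the codes induced by assignments to its variables;
- from each variable group to each clause group, with all codes of their common occurrences;
- from each clause group to $o$, with the codes that satisfy all its clauses.

No carries occur, so conservation says that each occurrence has the same truth value on its three arcs. Thus a circulation exists if and only if the formula is satisfiable. We have $q=2t+1$ and $N=2^{O(\nu/t)}$, so an $f(q)N^{o(q)}$ algorithm contradicts ETH when $t$ is a large constant. ∎

In **Vector Packing**, we are given nonempty sets $X_1,\dots,X_t\subseteq\mathbb Z_{\ge0}^d$ and a vector $\tau\in\mathbb Z_{\ge0}^d$. We must choose $x^j\in X_j$ for each $j$ so that $\sum_jx^j\le\tau$.

**Lemma 5.** *With unary input, Vector Packing is W[1]-hard parameterized by $t+d$. With binary input, under ETH, it cannot be solved in time $f(t)N^{o(t)}$, even if $d=2$ and $t$ is a power of four.*

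*Proof.* Take a List Circulation instance with $t$ arcs and largest value $U$. Use one set per arc and two coordinates per node. For a value $x$ on an arc, these coordinates are $(U+x,U-x)$ at its head, $(U-x,U+x)$ at its tail, and $(U,U)$ elsewhere. Setting every entry of $\tau$ to $tU$ expresses conservation.

For the second claim, take a Subset Sum instance with $\nu$ numbers, total $U$ and target $T\le U$. Split the numbers evenly into $t$ groups. Let $X_j$ contain $(x,U-x)$ for every subset sum $x$ of group $j$, and let $\tau=(T,tU-T)$. For fixed $t$, this equivalent instance has length $2^{\nu/t}\nu^{O(1)}$. Taking $t$ to be a large power of four proves the claim. ∎

## 3 Plurality over Voters (PV)

We begin with recounting. Restoring a unanimous district moves its votes from one candidate to another, which we view as flow along an arc. Large offsets in the district sizes force the defender to use every arc exactly once.

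**Lemma 6.** *With unary input, PV-Rec is W[1]-hard parameterized by $m+B_\mathcal{D}$. Under ETH, it cannot be solved in time $f(m+B_\mathcal{D})N^{o(m)}$.*

*Proof.* Take a List Circulation instance with $q$ nodes, arcs $1,\dots,t$ and largest value $U$. Let $W_j=(tU+1)(t+1)^j$. For a node $u$, let $b_u$ be the sum of $W_j$ over its incoming arcs minus the sum over its outgoing arcs.

**Candidates:** There is one candidate for each node. There is also a candidate $w$, who is first in $\succ$.

**Districts:** For each arc $j$ and each value $x$ on its list, there is a district with $W_j+x$ voters. Each candidate also has an unmanipulated *baseline* district.

**Voting Outcomes:** In a district of arc $j$, everyone votes for the head of $j$ in $v$ and for its tail in $\bar v$. Each baseline district votes unanimously for its candidate. The baseline sizes are chosen so that, in $\bar v$, candidate $w$ has $F$ votes and node $u$ has $F-b_u$ votes. Here $F$ is one more than twice the total size of the arc districts. We set $B_\mathcal{D}=t$.

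After any recount, $w$ has $F$ votes and the nodes have $qF$ votes in total. Hence $w$ wins if and only if every node $u$ gains exactly $b_u$ votes.

**Forward Direction.** Recounting the $t$ districts that correspond to a circulation gives every node $u$ a gain of $b_u$.

**Reverse Direction.** Suppose that a successful recount uses $\rho_j$ districts of arc $j$. At each node, a signed sum $\sum_j\pm(\rho_j-1)W_j$ over the incident arcs cancels a signed sum of at most $t$ list values. The first sum is a multiple of $tU+1$, and the second has absolute value at most $tU$, so both vanish. If some coefficient $\rho_j-1$ in the first sum were nonzero, the one with the smallest index would be divisible by $t+1$. This is impossible because $|\rho_j-1|\le t$. So one value is chosen on every arc, and these values form a circulation.

We have $m=q+1$ and $B_\mathcal{D}\le q^2$. The new instance has polynomial length, up to a factor depending only on $q$, so Lemma 4 gives both claims. ∎

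We turn to manipulation, starting with the upper bounds in Theorem 3.

**Proposition 7.** *Let $b=B_\mathcal{A}$. PV-Man can be solved in time $g(b)N^{O(2^b)}$ for binary input, where $g$ is computable, and in time $N^{O(2^b)}$ for unary input. If $B_\mathcal{D}=0$, it is FPT in $k$.*

*Proof.* Guess $M$, and guess the winner $w_S$ of each of the at most $2^b$ scenarios. Keep only the guesses in which some $w_S$ is $p$ and no $w_S$ is ranked above $p$ by the defender.

We test a guess by an integer program whose variables all lie in $[0,n]$. The global variables are the winning scores $T_S$ and the numbers $t_i\le\gamma_i$ of votes moved in each $i\in M$. The block of candidate $c$ consists of gains $x^+_{ic}$, losses $x^-_{ic}\le v_{ic}$, and slacks $z_{Sc}$. The equations are
$$SW(c)+\sum_{i\in S}(x^+_{ic}-x^-_{ic})+z_{Sc}=T_S\quad\text{for all }S,c,$$
$$\sum_cx^+_{ic}=\sum_cx^-_{ic}=t_i\quad\text{for all }i\in M.$$
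We require $z_{Sc}=0$ if $c=w_S$, and $z_{Sc}\ge1$ if $c\succ w_S$. The program is feasible exactly when some attack $\bar v=v+x^+-x^-$ produces the guessed winners.

This is a 4-block program with parameter $O(2^b)$, so it can be solved in time $g(b)N^{O(1)}$. There are at most $(k+1)^bm^{2^b}$ guesses, and at most $2^km$ if $B_\mathcal{D}=0$.

For unary input, guess the global variables as well. Then process the candidates one at a time, recording the reachable partial sums of the at most $2b$ linking equations. There are $(n+1)^{O(b)}$ states and choices at each step, so the total time is $N^{O(2^b)}$. ∎

Our two reductions for PV-Man share the following setup. A candidate $a$ has strictly the largest social welfare, and $p$ has the largest social welfare among the rest. In $\succ$, candidate $p$ is first and $a$ is last. Thus $a$ is the only candidate whom the defender ranks above $p$. We say that $c\ne a$ *covers* a scenario if $c$ has at least as many votes as $a$ in it. Then

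> an attack succeeds if and only if every scenario is covered and $p$ wins at least one scenario.

In the first reduction, the defender can leave any single district manipulated. This forces the attacker to give nearly all of that district to one candidate, and his choice of candidate selects a vector. Scenarios with two districts then make the selected candidates compete for the remaining votes.

**Lemma 8.** *PV-Man is W[1]-hard parameterized by $k$, even for unary input with $B_\mathcal{A}=k$ and $\gamma_i=n_i$ for all $i$.*

*Proof.* We reduce from unary Vector Packing.

**Candidates:** Besides $a$ and $p$, there is a *guard* $g_h$ for each $h\in[d]$, and a candidate $c_{j,x}$ for each $j\in[t]$ and $x\in X_j$.

**Districts:** There are districts $P_1,\dots,P_t,Q_1,\dots,Q_d$, with $L$ voters each, and a baseline district. Thus $k=t+d+1$.

**Voting Outcomes:** The true votes are as follows.

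| | $a$ | $g_{h'}$ | $c_{j',x}$ |
|---|---|---|---|
| $P_j$ | $1$ | $\tau_{h'}+2$ | $0$ if $j'=j$, otherwise $1$ |
| $Q_h$ | $\tau_h+1$ | $0$ if $h'=h$, otherwise $\tau_h+1$ | $\tau_h+1+x_h$ |

The remaining votes in these districts go to $p$. We take the smallest $L$ for which $p$ has more than $\max_h\tau_h$ votes in each of them. Let $F=2(t+d)L$. The baseline district brings the total of $a$ to $F+L+1$ and every other total to $F$. It contains more than half of all voters. All these numbers are polynomially bounded.

Set $B_\mathcal{A}=k$, $B_\mathcal{D}=k-1$ and $\gamma_i=n_i$. A successful attack must include every district, since otherwise the defender undoes it completely. The scenarios are then all nonempty sets of districts. We subtract $F$ from all scores below.

**Forward Direction.** Let $x^1,\dots,x^t$ be a solution, and write $c_j=c_{j,x^j}$. Give the whole baseline district to $p$, and all of $P_j$ to $c_j$. In $Q_h$, give $x^j_h$ votes to each $c_j$ and the rest to $g_h$, who receives at least $L-\tau_h$ votes.

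Every scenario containing the baseline district is won by $p$. Let $S$ be any other scenario. If some $P_j$ is in $S$, then $c_j$ covers $S$. Indeed, $c_j$ and $a$ both have score $L$ in $\{P_j\}$, and each further district lowers their scores equally. Otherwise, take $Q_h\in S$. In $\{Q_h\}$, the score of $a$ is $L-\tau_h$ and the score of $g_h$ is at least this. Each further $Q_{h'}$ lowers both by $\tau_{h'}+1$, so $g_h$ covers $S$.

**Reverse Direction.** Consider a successful attack. In $\{P_j\}$, candidate $a$ has score at least $L$. A covering candidate must therefore have no true votes in $P_j$ and receive all $L$ votes there. Hence it is some $c_j=c_{j,x^j}$.

In $\{Q_h\}$, candidate $a$ has score at least $L-\tau_h$. Everyone except $g_h$ has more than $\tau_h$ true votes in $Q_h$, so only $g_h$ can cover this scenario. This leaves at most $\tau_h$ votes of $Q_h$ for the others.

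In $\{P_j,Q_h\}$, candidate $a$ has score at least $L-\tau_h-1\ge0$. The score of $g_h$ is at most $L-\tau_h-2$, and everyone other than $a$, $g_h$ and $c_j$ has a negative score. So $c_j$ covers this scenario. Its score is $L+\bar v_{Q_h,c_j}-(\tau_h+1+x^j_h)$, which gives $\bar v_{Q_h,c_j}\ge x^j_h$. Summing over $j$, we obtain $\sum_jx^j_h\le\tau_h$. ∎

This reduction selects fewer than $k$ candidates. For Theorem 3 we need exponentially many, and we pass through the following problem.

An instance of **Grid Cover** has a dimension $r\ge1$, a set of *slots* $I=\{z\}\cup([r]\times[4])$, and a set of *items*. Each slot $i$ has a capacity $\sigma_i$, where $\sigma_{(j,3)}=\sigma_{(j,4)}=0$ for all $j$. Each item $\ell$ has a demand $e_{i\ell}$ at each slot $i$. Capacities and demands are nonnegative integers.

An *allocation* consists of nonnegative integers $x_{i\ell}$ with $\sum_\ell x_{i\ell}\le\sigma_i$ for all $i$. For a point $\pi\in[4]^r$, let $I_\pi=I\setminus\{(j,\pi_j):j\in[r]\}$. Item $\ell$ *serves* $\pi$ if
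$$\sum_{i\in I_\pi}(x_{i\ell}-e_{i\ell})\ge0 .$$
The question is whether there is an allocation under which every point is served.

**Lemma 9.** *There are polynomial-time reductions*

1. *from Vertex Cover on $\nu$ vertices to unary Grid Cover with $r=O(\log\nu)$, and*
2. *from binary Vector Packing with $t=4^\rho$ sets to binary Grid Cover with $r=\rho+d$.*

*Proof.* Unspecified capacities and demands are zero. If the demand of an item at $(j,\beta)$ exceeds the total capacity, then the item can serve only points with $\pi_j=\beta$. At those points this demand is not counted. In this way we can *confine* an item to the points with prescribed values in any chosen coordinates.

(1) Subdividing an edge twice raises the vertex cover number by exactly one [13]. After doing this to all edges, we have a graph with a proper coloring $V_1,V_2,V_3$. Let $t$ be the desired size of a vertex cover in this graph.

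Name its vertices and a blank symbol by distinct strings in $[4]^\rho$, with $\rho$ minimal, and let $r=3\rho$. View a point as three strings. An edge is represented by the point whose $i$th string names its endpoint in $V_i$, or the blank if there is none.

Set $\sigma_z=t$. For each point that represents no edge, create an item confined to that point. It serves the point at no cost. For each $u\in V_i$, create an item with demand $1$ at $z$, confined to the points whose $i$th string names $u$. All points are served exactly when the vertices whose items receive a unit at $z$ form a vertex cover.

(2) Index the sets by $\omega\in[4]^\rho$, and let $A=1+\sum_h\tau_h$. Set $\sigma_z=tA$ and $\sigma_{(\rho+h,1)}=\tau_h$ for $h\in[d]$. For each vector $y\in X_\omega$, create an item confined to the points with prefix $\omega$. It has demand $A$ at $z$ and demand $y_h$ at $(\rho+h,1)$. Given a packing, we serve every point by meeting these demands for the chosen items.

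Conversely, suppose that every point is served. An item that serves a point receives at least $A$ units, and the total capacity is less than $(t+1)A$. Hence each prefix $\omega$ has exactly one such item $\ell_\omega$, which serves all points with that prefix. Let $y^\omega$ be its vector. Fix $h$, and extend $\omega$ by a $2$ in coordinate $\rho+h$ and by $1$ elsewhere. At this point,
$$x_{z,\ell_\omega}+x_{(\rho+h,1),\ell_\omega}\ge A+y^\omega_h.$$
Summing over $\omega$ gives $\tau_h\ge\sum_\omega y^\omega_h$. ∎

We now simulate Grid Cover with $O(r)$ districts, and first outline the idea. The districts are arranged in levels of four. As in Lemma 8, the attacker must give nearly all the votes of a level to its guard. From level $1$ onward, these votes come mostly from the previous guard. If three districts remain manipulated on each of these levels, the gains and losses of the guards can cancel. This produces exponentially many scenarios that only the items can cover.

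In these scenarios, the votes taken from $a$ must still go somewhere. They are absorbed by a *sink* candidate, who starts far behind. The attacker would prefer to give the sink's votes to a stronger candidate. Two *test* districts ensure that doing so either leaves a scenario uncovered or prevents $p$ from ever winning.

**Lemma 10.** *Grid Cover reduces in polynomial time to PV-Man with $k=4r+12$ districts. This holds both for binary and for unary encodings.*

*Proof.* Let $h=r+1$.

**Candidates:** There are $a$, $p$, a sink $s$, guards $g_0,\dots,g_h$, and the *light* candidates. The light candidates are the items and two further candidates $p_2,p_3$. We also write $p_1$ for $p$.

**Districts:** For $0\le j\le h$, *level* $j$ consists of the districts $D_{j,1},\dots,D_{j,4}$, which are *owned* by $g_j$. There are two test districts $U_1,U_2$, which are owned by $g_h$ and belong to no level. A district $Z$ and a baseline district have no owner.

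We identify slot $(j,\beta)$ with $D_{j,\beta}$ and slot $z$ with $Z$. For all other districts, we set $\sigma_i=0$. We use the constants
$$K=1+\sum_i\sigma_i,\qquad E=2mK+\sum_{i,\ell}e_{i\ell},\qquad \eta=3k^2E,$$
$$\mu=4\eta,\qquad \Delta=4m\mu,\qquad \Delta'=\Delta-(m-4)\mu>\tfrac34\Delta .$$
Let $T_i=3\Delta/4$ for the districts on level $0$, and $T_i=\Delta$ for all other owned districts. An owned district $i$ has $n_i=T_i-K+\sigma_i$ voters.

**Voting Outcomes:** In every district except the baseline, each candidate other than the owner has $K$ *base* votes. All remaining votes in these districts are *extra* votes, assigned as follows.

1. Item $\ell$ has $e_{i\ell}$ extra votes in each slot $i$, and $K$ extra votes in $D_{h,4}$. For $\beta\in[3]$, candidate $p_\beta$ has $K$ extra votes in $D_{h,\beta}$.
2. In each district on level $0$, candidate $a$ has $\Delta/4$ extra votes and $s$ has $\Delta/4+K$. The rest go to $g_h$, and their number lies in $[\Delta/4-E,\Delta/4]$.
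3. In each district on level $j\ge1$, the rest go to $g_{j-1}$, and their number lies in $[\Delta-E,\Delta]$.
4. In each test district, every light candidate and each of $g_0,\dots,g_{h-1}$ has $\mu$ extra votes. The remaining $\Delta'-mK$ votes go to $p$.
5. In $Z$, every guard has $3kE$ extra votes, and $g_h$ has another $2\Delta$. This determines $n_Z$, and $2\Delta\le n_Z\le2\Delta+k^2E$.

The baseline district brings the true total of each candidate $c$ to $F+\lambda_c$, where
$$\lambda_a=\Delta,\qquad \lambda_s=\Delta+3K+\sigma_Z-n_Z<0,\qquad \lambda_c=0\ \text{ otherwise}.$$
Here $F$ is $|\lambda_s|$ plus the number of voters outside the baseline district. All these numbers are polynomial in $m$, $r$, the capacities and the demands.

Set $\gamma_i=0$ for the baseline district and $\gamma_i=n_i$ elsewhere. Let $B_\mathcal{A}=k-1$ and $B_\mathcal{D}=k-2$. Unless $M$ consists of all the non-baseline districts, the defender can undo every change. So we fix this $M$, and the scenarios are its nonempty subsets.

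**Scores.** In scenario $S$, we add $K|S|-F$ to every vote total. The score of $c$ becomes
$$\lambda_c+\sum_{i\in S}\big(\bar v_{ic}-\text{extra votes of $c$ in $i$}\big)+K\cdot|\{i\in S:c\text{ owns }i\}|. \tag{1}$$

Call an attack *tame* if the owner of each owned district $i$ receives at least $n_i-\sigma_i$ votes there. Then district $i$ contributes between $T_i$ and $T_i+\sigma_i$ to the score of its owner, and the other candidates share at most $\sigma_i$ of its votes.

Write $y_c=\bar v_{Z,c}$. Suppose that $S$ contains $\nu_j$ districts of level $j$ and $u$ test districts. Let $\zeta=1$ if $Z\in S$, and $\zeta=0$ otherwise. Define
$$\kappa_0=\tfrac34\nu_0-\nu_1,\qquad \kappa_j=\nu_j-\nu_{j+1}\quad(0<j<h),\qquad \kappa_h=\nu_h+u-2\zeta-\tfrac14\nu_0 .$$
Under a tame attack, the score of $c$ is within $\eta$ of $\zeta y_c$ plus the following *main term*.

| Candidate | Main term |
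|---|---|
| $a$ | $\Delta-\nu_0\Delta/4$ |
| $s$ | $-\Delta-\nu_0\Delta/4$ |
| $g_j$ with $j<h$ | $\kappa_j\Delta-u\mu$ |
| $g_h$ | $\kappa_h\Delta$ |
| light | $-u\mu$ |
| $p$ | $-u\Delta'$ |

To see this, compare the table with (1). The guards have an additional term $-3kE\zeta$, and $\lambda_s$ differs from $-\Delta$ by at most $k^2E$. Apart from these, each district contributes an error of at most $2E$. Note also that the score of $a$ is never below its main term.

We record three properties of tame attacks. Call $S$ *critical* if $\nu_0=4$, $\nu_1=\dots=\nu_h=3$, $u=0$ and $\zeta=1$. In a critical scenario, every $\kappa_j$ is zero.

- **(A)** *If $Z\in S$ and $y_{g_j}<4K$, then $g_j$ has score less than $\kappa_j\Delta$.* This holds because $4K+2kE-3kE<0$.
- **(B)** *If $\nu_0=4$ and $S$ is not critical, then some guard has score greater than $\Delta/2$.* Here the $\kappa_j$ are integers with sum $2+u-2\zeta\ge0$, and they all vanish only if $S$ is critical. So some $\kappa_j\ge1$, and $g_j$ has score at least $\Delta-2\mu-\eta$.
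- **(C)** *In a critical scenario, $s$ has a negative score.* Its score is at most $\lambda_s+n_Z-\Delta-4K+\sum_{i\ne Z}\sigma_i=-1$.

**Forward Direction.** Take an allocation that serves every point. Give item $\ell$ exactly $x_{i\ell}$ votes in slot $i$. Give all other votes of each owned district to its owner, and all other votes of $Z$ to $s$. This attack is tame, and $a$ has score exactly $\Delta-\nu_0\Delta/4$. There are four kinds of scenarios.

*Case 1: $\nu_0\le3$ and $Z\in S$.* Since $y_s\ge n_Z-\sigma_Z$, the sink has score at least $\Delta-\nu_0\Delta/4+(3-\nu_0)K$. So it covers $S$.

*Case 2: $\nu_0\le3$ and $Z\notin S$.* Let $g_j$ be the guard of largest index that owns a district of $S$. If $j<h$, it has no extra votes in $S$. Its score is then at least $\Delta$ when $j>0$. When $j=0$, its score is at least $3\Delta/4$ and $\nu_0\ge1$. If $j=h$, its score is at least $\Delta-\nu_0\Delta/4$. In each case $g_j$ covers $S$.

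*Case 3: $\nu_0=4$ and $S$ is not critical.* By (B), a guard covers $S$.

*Case 4: $S$ is critical.* Here $a$ has score $0$. Let $D_{1,\pi_1},\dots,D_{r,\pi_r}$ and $D_{h,\beta}$ be the districts missing from levels $1,\dots,h$. If $\beta=4$, an item that serves $\pi$ has a nonnegative score. If $\beta\le3$, then $p_\beta$ has score $0$. So $S$ is covered.

Finally, consider Case 4 with $\beta=1$. The guards and the sink have negative scores by (A) and (C). Each light candidate loses $K$ extra votes on level $h$ and receives fewer than $K$ votes in total, so its score is also negative. Hence $p$ wins this scenario, and the attack succeeds.

**Reverse Direction.** Consider a successful attack.

*Step 1: The attack is tame.* Let $i$ be an owned district. In the scenario $\{i\}$, candidate $a$ has score at least $T_i$. Everyone other than $a$ and the owner has score at most $n_i<T_i$. So the owner covers $\{i\}$, which requires it to receive at least $T_i-K=n_i-\sigma_i$ votes.

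We may now use the table. In particular, if $Z\in S$ and $\nu_0=0$, then every candidate $c$ that covers $S$ satisfies
$$y_c+\text{(main term of $c$)}\ \ge\ \Delta-\eta. \tag{2}$$
We also have $\sum_cy_c=n_Z\le2\Delta+\eta$.

*Step 2: Both $y_p$ and $y_{g_h}$ are at most $\Delta+2\eta$.* In $\{Z,U_1,U_2\}$, every candidate except $a$ has a nonpositive main term, and that of $p$ is below $-3\Delta/2$. By (2), the covering candidate is some $c\ne p$ with $y_c\ge\Delta-\eta$. This gives the bound on $y_p$. The same argument in the scenario $\{Z\}$, where $g_h$ has main term $-2\Delta$, gives the bound on $y_{g_h}$.

*Step 3: The sink covers $\{Z,U_1\}$.* In this scenario, $p$ and $g_h$ have main terms $-\Delta'$ and $-\Delta$. By Step 2 and (2), neither covers it. Suppose that it is covered by a candidate $q$ that is light or is a guard $g_j$ with $j<h$. The main term of $q$ is $-\mu$, so
$$y_q\ge\Delta+3\eta,\qquad\text{and hence}\qquad y_c\le\Delta-2\eta\ \text{ for all }c\ne q. \tag{3}$$

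If $q=g_j$, consider the scenario consisting of $Z$ and two districts from each of the levels $j+1,\dots,h$. Here $\kappa_j=-2$ and every other $\kappa_{j'}$ is zero. The main term of $q$ is $-2\Delta$, so $q$ violates (2). Every other candidate except $a$ has a nonpositive main term, and violates (2) by (3). So this scenario is uncovered, a contradiction.

If $q$ is light, we show that $p$ wins no scenario. When $Z\in S$, the bounds (3) give $q$ a score of at least $\Delta+2\eta-u\mu$, while $p$ has at most $\Delta-\eta-u\Delta'$. So $q$ beats $p$. When $Z\notin S$, tameness gives $p$ a score below $K$. Then $p$ is beaten by $a$ if $\nu_0\le3$, and by a guard if $\nu_0=4$, by (B). This contradicts the success of the attack.

Thus $s$ covers $\{Z,U_1\}$. It receives no votes in $U_1$, so $\lambda_s+y_s\ge\Delta$. This means that $y_s\ge n_Z-\sigma_Z-3K$, and hence $y_c<4K$ for all $c\ne s$.

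*Step 4: In fact, $y_s\ge n_Z-\sigma_Z$.* Consider the scenario consisting of $Z$, three districts of level $0$, and $D_{j,3},D_{j,4}$ for all $j\in[h]$. All its owned districts have capacity zero, so their votes go entirely to their owners.

Candidate $a$ has score at least $\Delta/4$. We have $\kappa_0=1/4$ and $\kappa_j\le0$ for $j\ge1$, so by (A) every guard has score less than $\Delta/4$. The light candidates and $p$ have scores below $4K$. Hence $s$ covers this scenario, which gives
$$\lambda_s+y_s-3(\Delta/4+K)\ge\Delta/4.$$
This is the claimed inequality.

*Step 5: The attack yields an allocation that serves every point.* By Steps 1 and 4, the candidates other than the guards and the sink receive at most $\sigma_i$ votes in total in each attacked district $i$. So $x_{i\ell}=\bar v_{i\ell}$ is an allocation.

Given $\pi\in[4]^r$, consider the critical scenario that omits $D_{1,\pi_1},\dots,D_{r,\pi_r}$ and $D_{h,4}$. The score of $a$ is nonnegative. The guards and the sink have negative scores by (A) and (C). So do $p_1,p_2,p_3$, since each loses $K$ extra votes and receives fewer than $K$ votes. Therefore some item $\ell$ covers the scenario. By (1), its score is exactly $\sum_{i\in I_\pi}(x_{i\ell}-e_{i\ell})$, so it serves $\pi$. ∎

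*Proof of Theorem 3.* The algorithms are given by Proposition 7.

By Lemmas 9(2) and 10, binary Vector Packing with $d=2$ and $t=4^\rho$ reduces in polynomial time to PV-Man with $k=2\log_2t+20$. An $f(k)N^{2^{o(k)}}$ algorithm would have exponent $t^{o(1)}$ on these instances, contradicting Lemma 5.

By Lemmas 9(1) and 10, Vertex Cover reduces in polynomial time to unary PV-Man with $k=O(\log N)$. Composing with the usual reduction from 3-SAT, a formula with $\nu$ variables yields an instance with $N=\nu^{O(1)}$ and $k=O(\log\nu)$. An $N^{2^{o(k)}}$ algorithm would decide the formula in time $2^{\nu^{o(1)}}$, contradicting ETH. ∎

## 4 Plurality over Districts (PD)

The hardness of recounting carries over directly. Together with Lemma 6, the next lemma proves Theorem 1.

**Lemma 11.** *Both claims of Lemma 6 hold for PD-Rec with weighted districts.*

*Proof.* In the construction of Lemma 6, every district is unanimous in both profiles. Give each district a weight equal to its number of voters. Then the PD scores equal the PV scores after every recount. ∎

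Manipulation is easier under PD, because at most $k$ candidates have positive social welfare. The others matter only through their positions in $\succ$ and the districts that they can be made to win. We guess the relative order of those that the attack uses, and then find them greedily. Together with Lemma 8, this proves Theorem 2.

**Proposition 12.** *PD-Man with binary input can be solved in time $2^{O(k\log k)}N^{O(1)}$.*

*Proof.* We first determine whether a candidate $c$ can be made the winner of district $i$. Let $t=\min\{\gamma_i,n_i-v_{ic}\}$. This is possible if and only if
$$\sum_{c'\ne c}\max\{0,\ v_{ic'}-v_{ic}-t+[c'\succ c]\}\le t,$$
where $[c'\succ c]$ is $1$ if $c'\succ c$ and $0$ otherwise. Indeed, $c$ can reach at most $v_{ic}+t$ votes, and the others can lose at most $t$ votes in total. Each summand is the number of votes that $c'$ must lose in order to be beaten by $c$ at this count. If the inequality holds, we move these votes to $c$, along with arbitrary further votes until $t$ have been moved.

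Call $p$ and the true district winners *named*, and call the other candidates *anonymous*. There are at most $k+1$ named candidates, and every anonymous candidate has social welfare zero. A *pattern* consists of:

- a set $M$ of at most $B_\mathcal{A}$ districts;
- a new winner for each district of $M$, which is a named candidate or one of at most $k$ placeholders for distinct anonymous candidates;
- a linear order on the named candidates and the placeholders used, representing $\succ$.

There are $2^{O(k\log k)}$ patterns. Weights are positive, so the winner of any scenario wins at least one district. Hence a pattern determines the winner of every scenario, as well as the defender's ranking of these winners. By going through the at most $2^k$ scenarios, we decide whether attacks with a given pattern succeed.

It remains to test whether some attack has the given pattern. Check that each named candidate can be made the winner of the districts assigned to it. Then scan the order of the pattern from the top, assigning a candidate to each entry. A named entry is assigned itself, and must lie below the previously assigned candidate in $\succ$. A placeholder is assigned the highest anonymous candidate that lies below the previously assigned one, if there is one, and can be made the winner of all the placeholder's districts. Reject if either step fails.

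If the scan finishes, it gives an attack with the required pattern, since districts are manipulated independently. Conversely, suppose that such an attack exists. By induction along the scan, each assigned candidate is at least as high in $\succ$ as the corresponding candidate of that attack. So the scan never rejects. ∎

## 5 Concluding Remarks

We have shown that, parameterized by the number of districts, manipulation is FPT under PD and W[1]-hard under PV. Under ETH, the best possible exponent for PV-Man with binary input is $2^{\Theta(k)}$. The best possible exponent for recounting with unary input is $\Theta(m)$.

Three questions remain. First, for unary PV-Man we exclude time $N^{2^{o(k)}}$, but our proof allows an arbitrary additional factor $f(k)$ only for binary input. Can the same be shown for unary input? Second, our reductions for PV-Man let the defender recount all but one of the attacked districts, while the problem is FPT in $k$ when she can recount none. Is it FPT in $k$ for every fixed $B_\mathcal{D}$? Finally, can PD-Man be solved in time $2^{O(k)}N^{O(1)}$?
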